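\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\bF}{\boldsymbol{F}}
\newcommand{\bN}{\boldsymbol{N}}
\newcommand{\bD}{\boldsymbol{D}}
\newcommand{\DL}{\mathcal{D}_T(L_1)}
\newcommand{\DU}{\mathcal{D}^\uparrow_T(L_1)}

\begin{document}

\title[The Skorokhod problem by repeated reflection]{An infinite-dimensional Skorokhod problem\\ solved by repeated one-dimensional reflection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the existence and uniqueness theorem of Clarke, Pang and Wu for the Skorokhod problem $Z=X+(\mathbf 1-\bF)Y$ on the positive cone of $L_1([0,1])$. Here $\bF$ is a positive integral operator with spectral radius less than $1$, and the c\`adl\`ag input $X$ starts in the cone and has an integrable supremum in time. The regulator is written as a series of one-dimensional regulators. A single inequality between consecutive terms gives both the convergence of the series and the complementarity condition, and uniqueness follows from a direct comparison. No eigenfunction, fixed point theorem or regulator set is used. The equations hold at every coordinate where the integral $\bF Y$ is finite. This means almost every coordinate in general, and every coordinate when $\bF$ maps the path space into itself. The same comparison gives Lipschitz bounds in $X$, and local Lipschitz bounds in $\bF$, for the uniform and $J_1$ metrics.
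\end{abstract}

\maketitle

\section{Introduction}

A real c\`adl\`ag path $x$ with $x(0)\ge0$ can be kept nonnegative by adding to it the nondecreasing function
\begin{equation}\label{eq:psi}
\psi(x)(t):=\sup_{0\le s\le t}[-x(s)]^+,
\end{equation}
which grows only while $x+\psi(x)$ is at zero. This goes back to Skorokhod \cite{Skorokhod}. In the orthant problem of Harrison and Reiman \cite{HR}, the constrained path is $z=x+(I-F)y$, with $F$ a nonnegative matrix of spectral radius less than $1$, so that pushing one coordinate up drags others down. Motivated by large Jackson networks, Clarke, Pang and Wu \cite{CPW1,CPW2} index the coordinates by $u\in[0,1]$ and study
\[
Z(t)=X(t)+(\mathbf 1-\bF)Y(t),
\]
where $\bF$ is a positive integral operator on $L_1([0,1])$ with spectral radius less than $1$. The main theorem of \cite{CPW2}, Theorem 2.1 there, gives existence and uniqueness of the regulator $Y$ and the reflected process $Z$ when $X(0)\ge0$ and $\bF^T$ is eventually strongly positive and quasi-compact.

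We know of two proofs in this setting. The proof in \cite{CPW2} follows \cite{HR}. A Krein--Rutman theorem for quasi-compact operators supplies an eigenfunction of $\bF^T$, and rescaling by it makes $\pi(W)=\psi(X-\bF W)$ a contraction. Banach's theorem is then applied on the path space, and the fixed points of $\pi$ are shown to be exactly the solutions. The proof of \cite[Theorem 3.1]{CPW1} follows Chen and Mandelbaum \cite{CM} and Whitt \cite[Chapter 14]{Whitt}. It is written for $\|\bF\|_{op}\le1$ and needs no eigenfunction. There $Y$ is the pointwise infimum of all feasible regulators. This infimum is identified with the unique fixed point of $\pi$, some iterate of which is a contraction, and complementarity is a further theorem.

In this paper we build the solution directly. Reflect each coordinate of $X$ separately, ignoring $\bF$. This uses a push $A^0$ and leaves a nonnegative path $V^0$. Now subtract the neglected drag $\bF A^0$ and reflect again, obtaining $A^1$ and $V^1$, and continue. Since $V^n$ is nonnegative, the next push never has to exceed the last drag:
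\begin{equation}\label{eq:introkey}
A^{n+1}\le \bF A^n .
\end{equation}
This inequality is used twice. It bounds $Y=\sum_nA^n$ by a Neumann series. It also says that the paths $V^n$ decrease, so their limit $Z$ vanishes wherever any $A^n$ grows, which is the complementarity condition. For uniqueness, we compare two regulators at the times when one of them grows. The argument does not need completeness of the path space, continuity of $\psi$ or $\pi$, or any equivalent reformulation of the problem. The spectral radius enters only through $\sum_n\|\bF^n\|_{op}<\infty$.

The ingredients have precedents. The recursion is a path-valued version of parallel toppling in the divisible sandpile, with $Y$ in the role of the odometer; see \cite[Section 2]{LP} and \cite[Section 3]{BPS}. Its partial sums coincide with the classical successive approximations $\pi^n(0)$ of \cite{HR} (Remark \ref{rem:picard}), so the saving comes from working with their increments and from the double use of \eqref{eq:introkey}. For matrices, Lipschitz bounds in terms of $(I-F)^{-1}$ appear in Chen and Whitt \cite{CW} and in \cite[Chapter 14]{Whitt}, and a direct approach to uniqueness is given by Kella \cite{Kella}. We do not assume strong positivity or quasi-compactness, but we do not claim this as new: the last remark of \cite{CPW2} already notes that the method of \cite{CPW1} avoids them. Our contribution is the proof.

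\subsection{Organization of the paper}
Notation is fixed below. Section \ref{sec:model} states the problem and Theorem \ref{thm:main}. Section \ref{sec:scalar} proves the two standard one-dimensional facts that we need, and Section \ref{sec:proof} proves the theorem. Section \ref{sec:lip} derives the Lipschitz bounds, which are not needed for existence and uniqueness.

\subsection{Definitions and Notation}
Fix $T>0$, and let $\mathcal D_T$ denote the real c\`adl\`ag functions on $[0,T]$. If $a\in\mathcal D_T$ is nondecreasing with $a(0)=0$, then $da$ is the measure with $da([0,t])=a(t)$.

{\it Space $\DL$.} For a family $f=\{f_u(t):u\in[0,1],\,t\in[0,T]\}$, measurable in $u$ and with $f_u\in\mathcal D_T$ for every $u$, put
\[
f^*(u):=\sup_{0\le t\le T}|f_u(t)|,\qquad \|f\|_{T,1}:=\|f^*\|_1=\int_0^1f^*(u)\,du .
\]
The families with $\|f\|_{T,1}<\infty$ form $\DL$. Those that are also nonnegative and nondecreasing in $t$ form $\DU$. Families that differ on a null set of $u$ are not identified. Suprema of c\`adl\`ag paths can be taken over countably many times, so they preserve measurability in $u$.

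{\it Operators.} A Borel kernel $F:[0,1]^2\to[0,\infty)$ acts by
\[
(\bF g)(u):=\int_0^1F(u,v)g(v)\,dv,\qquad (\bF f)_u(t):=\int_0^1F(u,v)f_v(t)\,dv .
\]
For $g\ge0$ the integral is defined at every $u$, possibly as $+\infty$, and it is unaffected by changing $g$ on a null set. If $f\in\DL$ and $(\bF f^*)(u)<\infty$, then $(\bF f)_u\in\mathcal D_T$ by dominated convergence. We write $\|\cdot\|_{op}$ for the operator norm on $L_1$. For an operator with a possibly signed kernel $G$, it equals $\operatorname*{ess\,sup}_v\int_0^1|G(u,v)|\,du$.

Let $\mathcal R$ be the set of operators $\bF$ as above that are bounded on $L_1$ and have spectral radius $\lim_n\|\bF^n\|_{op}^{1/n}<1$. For $\bF\in\mathcal R$ the root test gives $\sum_n\|\bF^n\|_{op}<\infty$, and we set
\[
\bN_F:=\sum_{n\ge0}\bF^n=(\mathbf 1-\bF)^{-1},\qquad K_F:=\|\bN_F\|_{op}\in[1,\infty).
\]

\section{An infinite-dimensional Skorokhod problem}\label{sec:model}

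Given $\bF\in\mathcal R$ and $X\in\DL$, the conditions on a pair $(Y,Z)\in\DU\times\DL$ at the coordinate $u$ are
\begin{gather}
Z_u(t)=X_u(t)+Y_u(t)-(\bF Y)_u(t)\ge0,\qquad 0\le t\le T,\label{eq:c1}\\
Y_u\text{ is nondecreasing and }Y_u(0)=0,\label{eq:c2}\\
\int_{[0,T]}Z_u\,dY_u=0.\label{eq:c3}
\end{gather}
Condition \eqref{eq:c3} says that $Y_u$ grows only when $Z_u=0$. Equation \eqref{eq:c1} has a meaning precisely when $u$ belongs to
\[
U(Y):=\{u\in[0,1]:(\bF Y)_u(T)<\infty\}.
\]
This set has full measure, and it is all of $[0,1]$ if $\bF$ maps $\DL$ into itself.

\begin{definition}\label{def:sol}
A \emph{solution} is a pair $(Y,Z)\in\DU\times\DL$ that satisfies \eqref{eq:c1}--\eqref{eq:c3} at every $u\in U(Y)$. At the remaining coordinates, if there are any, we normalize $Y_u=Z_u=0$.
\end{definition}

\begin{theorem}\label{thm:main}
Let $\bF\in\mathcal R$, and let $X\in\DL$ with $X(0)\ge0$. Then there is exactly one solution. In particular, if $\bF$ maps $\DL$ into itself, then exactly one pair in $\DU\times\DL$ satisfies \eqref{eq:c1}--\eqref{eq:c3} at every $u\in[0,1]$.
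\end{theorem}

Uniqueness here is at every $u$ and $t$. We write $\Psi_F(X):=Y$ and $\Phi_F(X):=Z$.

\begin{remark}
In \cite{CPW2} the operator $\bF$ is treated throughout as a map of $\DL$ into itself, so Theorem \ref{thm:main} contains \cite[Theorem 2.1]{CPW2}. We carry the set $U(Y)$ because hypotheses on the operator on $L_1$ cannot detect a single row of its kernel. For example, take $X_u(t)=-t$, and let $F=1/2$ except that $F(0,v)=1/v$ for $v>0$. Then $Y_u(t)=2t$ for $u>0$, and $(\bF Y)_0(T)=\infty$. Theorem \ref{thm:main} covers such kernels too, at every coordinate where the equation can be written.
\end{remark}

\section{Reflection in one dimension}\label{sec:scalar}

The first lemma is the existence half of Skorokhod's lemma.

\begin{lemma}\label{lem:sk}
Let $x\in\mathcal D_T$ with $x(0)\ge0$, and let $a=\psi(x)$. Then $a\in\mathcal D_T$ is nondecreasing, $a(0)=0$, $x+a\ge0$, and $\int(x+a)\,da=0$.
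\end{lemma}

\begin{proof}
All but the last assertion are immediate from \eqref{eq:psi}. For $0<c<a(T)$ let $\tau_c:=\inf\{s:-x(s)>c\}$. We have $-x\le c$ before $\tau_c$, and $-x(\tau_c)\ge c$ by right-continuity. Hence $a(\tau_c)=-x(\tau_c)\ge c$. The set $\{c:\tau_c\le t\}$ lies between $(0,a(t))$ and $(0,a(t)]$, so $da$ is the image of Lebesgue measure under $c\mapsto\tau_c$. Thus $\int(x+a)\,da=\int_0^{a(T)}(x+a)(\tau_c)\,dc=0$.
\end{proof}

The second says that a nondecreasing upper bound on $a$ need only be checked where $a$ grows.

\begin{lemma}\label{lem:dom}
Let $a,b\in\mathcal D_T$ be nondecreasing, with $a(0)=0\le b(0)$. If $a\le b$ holds $da$-almost everywhere, then it holds everywhere.
\end{lemma}

\begin{proof}
Fix $t$. The interval $I=\{s\le t:a(s)\le b(t)\}$ contains $0$ and $da$-almost every point of $[0,t]$. Therefore $a(t)=da(I)=\sup_{s\in I}a(s)\le b(t)$.
\end{proof}

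\section{Proof of Existence and Uniqueness}\label{sec:proof}

Uniqueness will come from the following comparison. We allow two inputs so that it can be reused in Section \ref{sec:lip}.

\begin{lemma}\label{lem:comp}
Let $\bF\in\mathcal R$. For $i=1,2$, let $(Y^i,Z^i)\in\DU\times\DL$ satisfy \eqref{eq:c1}--\eqref{eq:c3} with input $X^i\in\DL$ at a given $u\in U(Y^1)\cap U(Y^2)$. Then $h:=(Y^1-Y^2)^*$ satisfies
\[
h(u)\le (X^1-X^2)^*(u)+(\bF h)(u).
\]
\end{lemma}

\begin{proof}
Call the right side $c$. It is finite because $h\le Y^1(T)+Y^2(T)$. For $dY^1_u$-almost every $t$ we have $Z^1_u(t)=0\le Z^2_u(t)$, and so by \eqref{eq:c1},
\[
Y^1_u(t)-Y^2_u(t)\le X^2_u(t)-X^1_u(t)+\big(\bF(Y^1-Y^2)\big)_u(t)\le c .
\]
Lemma \ref{lem:dom} gives $Y^1_u\le Y^2_u+c$ on all of $[0,T]$. Now exchange the two pairs.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
{\it Existence.} For each $u$, put $A^0_u:=\psi(X_u)$ and $V^0_u:=X_u+A^0_u$, and recursively
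\begin{equation}\label{eq:rec}
A^{n+1}_u:=\psi\big(V^n_u-(\bF A^n)_u\big),\qquad V^{n+1}_u:=V^n_u-(\bF A^n)_u+A^{n+1}_u .
\end{equation}
(Should $(\bF A^n)_u(T)$ be infinite, put $A^{n+1}_u=V^{n+1}_u=0$ instead.) By Lemma \ref{lem:sk} and induction, all these paths are c\`adl\`ag, $A^n_u$ is nondecreasing with $A^n_u(0)=0$, and
\begin{equation}\label{eq:each}
V^n_u\ge0,\qquad \int V^n_u\,dA^n_u=0 .
\end{equation}
Since $V^n_u\ge0$ and $(\bF A^n)_u$ is nonnegative and nondecreasing,
\[
\sup_{s\le t}\big[(\bF A^n)_u(s)-V^n_u(s)\big]^+\le(\bF A^n)_u(t).
\]
By \eqref{eq:rec} this gives
\begin{equation}\label{eq:key}
A^{n+1}\le\bF A^n\qquad\text{and hence}\qquad V^{n+1}\le V^n,
\end{equation}
and both inequalities are trivial in the parenthetical case. Define
\[
Y:=\sum_{n\ge0}A^n,\qquad Z:=\lim_{n\to\infty}V^n .
\]
As $A^0(T)\le X^*$, we obtain from \eqref{eq:key} the integrable bounds
\begin{equation}\label{eq:bound}
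0\le Y(t)\le\sum_{n\ge0}\bF^nX^*=\bN_FX^*,\qquad 0\le Z(t)\le V^0(t)\le2X^* .
\end{equation}
In particular $U(Y)$ has full measure. Off this set we reset $Y_u=Z_u=0$, which does not change $\bF Y$.

Fix $u\in U(Y)$. The parenthetical case never occurs at $u$, and summing \eqref{eq:key} gives $Y_u(T)\le A^0_u(T)+(\bF Y)_u(T)<\infty$. Thus $Y_u$ is the distribution function of the finite measure $\sum_ndA^n_u$. It is therefore c\`adl\`ag, and \eqref{eq:c2} holds. Telescoping \eqref{eq:rec} gives
\begin{equation}\label{eq:tel}
V^n_u=X_u+\sum_{k\le n}A^k_u-\sum_{k<n}(\bF A^k)_u .
\end{equation}
Letting $n\to\infty$ yields \eqref{eq:c1} by monotone convergence, and \eqref{eq:c1} shows that $Z_u$ is c\`adl\`ag. Finally, $0\le Z_u\le V^n_u$ for every $n$, so \eqref{eq:each} gives
\[
0\le\int Z_u\,dY_u=\sum_{n\ge0}\int Z_u\,dA^n_u\le\sum_{n\ge0}\int V^n_u\,dA^n_u=0,
\]
which is \eqref{eq:c3}.

\smallskip
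{\it Uniqueness.} Let $(Y^1,Z^1)$ and $(Y^2,Z^2)$ be solutions, and let $h=(Y^1-Y^2)^*\in L_1$. By Lemma \ref{lem:comp}, $h\le\bF h$ on the set $U(Y^1)\cap U(Y^2)$, which has full measure. Iterating, $\|h\|_1\le\|\bF^n\|_{op}\|h\|_1\to0$, so $h=0$ almost everywhere. Hence $\bF h=0$ and $\bF Y^1=\bF Y^2$ at every $u$. It follows that $U(Y^1)=U(Y^2)$. On this set $h\le\bF h=0$, and then $Z^1=Z^2$ by \eqref{eq:c1}. Off this set both pairs vanish.
\end{proof}

\begin{remark}\label{rem:picard}
Let $S^n=\sum_{k<n}A^k$ and $u\in U(Y)$. By \eqref{eq:tel}, $V^n_u=X_u-(\bF S^n)_u+S^{n+1}_u\ge0$. By \eqref{eq:each} and \eqref{eq:key}, $\int V^n_u\,dS^{n+1}_u=0$. Uniqueness in one dimension, which is the case $\bF=0$ of the theorem, gives $S^{n+1}_u=\psi(X_u-(\bF S^n)_u)$. So the $S^n$ are the successive approximations of \cite{HR}. The corresponding identity for sandpiles is \cite[Lemma 3.1]{BPS}.
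\end{remark}

\section{Continuity and Lipschitz Properties}\label{sec:lip}

\subsection{Lipschitz continuity in the uniform norm}
A change of operator can be absorbed into the input, so Lemma \ref{lem:comp} handles both perturbations at once.

\begin{theorem}\label{thm:lip}
For $i=1,2$, let $\bF_i\in\mathcal R$ and $X^i\in\DL$ with $X^i(0)\ge0$. Write $K_i=K_{F_i}$ and $\varepsilon=K_1\|X^1\|_{T,1}\|\bF_2-\bF_1\|_{op}$. Then
\begin{align*}
\|\Psi_{F_2}(X^2)-\Psi_{F_1}(X^1)\|_{T,1}&\le K_2\big(\|X^2-X^1\|_{T,1}+\varepsilon\big),\\
\|\Phi_{F_2}(X^2)-\Phi_{F_1}(X^1)\|_{T,1}&\le 2K_2\big(\|X^2-X^1\|_{T,1}+\varepsilon\big).
\end{align*}
Moreover, $K_2\le2K_1$ whenever $\|\bF_2-\bF_1\|_{op}\le1/(2K_1)$.
\end{theorem}

\begin{proof}
Let $(Y^i,Z^i)$ be the two solutions. Put $\widehat X=X^1+(\bF_2-\bF_1)Y^1$, with $\widehat X_u=0$ on the null set where one of the two integrals diverges. At almost every $u$, the pair $(Y^1,Z^1)$ satisfies \eqref{eq:c1}--\eqref{eq:c3} with operator $\bF_2$ and input $\widehat X$. Let $g=(X^2-\widehat X)^*$ and $h=(Y^2-Y^1)^*$. By \eqref{eq:bound}, $\|Y^1\|_{T,1}\le K_1\|X^1\|_{T,1}$, and so
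\[
\|g\|_1\le\|X^2-X^1\|_{T,1}+\varepsilon .
\]
Lemma \ref{lem:comp} gives $h\le g+\bF_2h$ almost everywhere. Iterating and using $\|\bF_2^nh\|_1\to0$, we get $h\le\bN_{F_2}g$ almost everywhere. By \eqref{eq:c1}, almost everywhere,
\[
(Z^2-Z^1)^*\le g+h+\bF_2h\le g+\bN_{F_2}g+\bF_2\bN_{F_2}g=2\bN_{F_2}g .
\]
Integrating in $u$ proves both bounds. For the last assertion, the identity $\bN_{F_2}=\bN_{F_1}+\bN_{F_1}(\bF_2-\bF_1)\bN_{F_2}$ gives $K_2\le K_1+K_2/2$.
\end{proof}

In particular, the solution is jointly continuous in the input and the operator.

\begin{remark}
Suppose that a positive multiplication operator $\bD$ satisfies $\kappa=\|\bD\|_{op}\|\bD^{-1}\|_{op}<\infty$ and $\gamma=\|\bD\bF\bD^{-1}\|_{op}<1$. Then $\|\bF^n\|_{op}\le\kappa\gamma^n$, so $K_F\le\kappa/(1-\gamma)$. Theorem \ref{thm:lip} therefore implies the bounds of \cite[Theorems 5.1, 5.2 and 5.4]{CPW2}. For fixed $\bF$, the Lipschitz constant $K_F$ of $\Psi_F$ cannot be lowered. Indeed $\Psi_F(0)=0$, and for $0\le g\in L_1$ the input $X(t)=-tg$ has regulator $t\bN_Fg$ almost everywhere.
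\end{remark}

\subsection{Lipschitz continuity in the $J_1$ topology}
Let $\Lambda$ be the set of increasing maps of $[0,T]$ onto itself, and write $(f\circ\lambda)_u(t)=f_u(\lambda(t))$. The metric of \cite{CPW2} is
\[
d_{T,J_1}(f,g):=\inf_{\lambda\in\Lambda}\Big\{\|f\circ\lambda-g\|_{T,1}\vee\sup_{0\le t\le T}|\lambda(t)-t|\Big\}.
\]
We pass to it by the usual time-change argument, as is done there.

\begin{theorem}\label{thm:j1}
With the hypotheses and notation of Theorem \ref{thm:lip},
\begin{align*}
d_{T,J_1}\big(\Psi_{F_2}(X^2),\Psi_{F_1}(X^1)\big)&\le K_2\big(d_{T,J_1}(X^2,X^1)+\varepsilon\big),\\
d_{T,J_1}\big(\Phi_{F_2}(X^2),\Phi_{F_1}(X^1)\big)&\le 2K_2\big(d_{T,J_1}(X^2,X^1)+\varepsilon\big).
\end{align*}
\end{theorem}

\begin{proof}
Each $\lambda\in\Lambda$ is continuous, fixes $0$ and $T$, and carries the measure $d(Y^2_u\circ\lambda)$ to $dY^2_u$. Hence $(Y^2\circ\lambda,Z^2\circ\lambda)$ is the solution for the operator $\bF_2$ and the input $X^2\circ\lambda$. Apply Theorem \ref{thm:lip} to the inputs $X^1$ and $X^2\circ\lambda$, use $K_2\ge1$, and take the infimum over $\lambda$.
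\end{proof}

\end{document}
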